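# Freezing temperature of the mean-field solution to the random unbalanced k-cardinality assignment problem

Claude

*Autonomous unpublished manuscript*

The mean-field method of Koehl and Orland solves the $k$-cardinality assignment problem by cooling a matrix of Fermi–Dirac occupancies and rounding it. We ask at which inverse temperature the rounding becomes correct. We take an $m\times n$ matrix of independent exponential costs of mean 1, and let $k$, $m$, and $n$ grow in fixed positive proportions. When all rows are assigned and a positive fraction of the columns is left free, we prove that the threshold is of order $n^{3/2}$ and has an explicit Fréchet limit law. This is far below the inverse optimality gap, which is of order $n^2$. When positive fractions of both rows and columns are left free, the threshold is of order $n^2$, and we give the limiting probability of success as an explicit integral. In the first regime we also prove that the published stopping rule, applied to exact mean-field solutions, returns a suboptimal assignment with probability bounded away from zero, asymptotically about 20% for $m/n=2/3$. A small change repairs the rule and preserves the order $n^{3/2}$. The balanced case $k=m=n$ is not treated.

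## I. INTRODUCTION

Given a cost matrix with $m$ rows and $n$ columns, the $k$-cardinality assignment problem asks for the cheapest set of $k$ entries in distinct rows and columns [1]. Koehl and Orland [2], extending their work on the balanced problem [3], attach to it a mean-field state at each inverse temperature $\beta$. Their algorithm, UMatching, raises $\beta$ until $k$ entries of the mean-field matrix exceed $1/2$, and then rounds that matrix. In this paper we determine how far a random instance must be cooled before the rounding is correct.

The available guarantees are stated through the gap $\Delta$ between the two best assignments. The bound of Ref. [2] requires $\beta$ of order $mn/\Delta$. For the Shannon entropy, convergence is exponentially fast [4], but the explicit bounds also require $\beta$ to exceed a growing multiple of $1/\Delta$ [5,6]. For random costs, gap estimates control the running time of belief propagation [7]. The closest results concern quadratic regularization with Gaussian costs [8,9]. There the threshold for exact recovery is proportional to the distance to a tie between two solutions, and Friedlander [9] obtained its limit law for the balanced problem. To our knowledge, neither the order nor the law of the rounding threshold has been determined for an entropic relaxation of a random assignment problem.

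Rounding turns out to be insensitive to near ties between two assignments. Our goals, for exponential costs and proportionally growing sizes, are to

(i) show that the threshold is of order $n^{3/2}$ when $k=m<n$, where the bound of Ref. [2] is of order $n^4$, and find its limit law;

(ii) compute, in the same regime, the probability that UMatching stops at a wrong assignment, and repair its stopping rule; and

(iii) show that the threshold is of order $n^2$ when $k<m\le n$, and find the limiting probability of success.

Our description of the ground state adapts known ideas. Independent exponential spacings between optimal costs go back to Nair, Prabhakar, and Sharma [10]. The change of variables to shortest-path prices, and the comparison with a law having independent rows, were used by Mordant [11] for square matrices; an exponential version appears in Sec. 5.2 of Ref. [12]. Our contribution is the passage from this description to positive temperature, and the resulting limit laws.

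The paper is organized as follows. Section II defines the model. Sections III and IV state the results for the two regimes, Sec. V evaluates them for the matrix size used in Ref. [2], and Sec. VI concludes. The proofs of the theorems are in the Appendices.

## II. THE MEAN-FIELD STATE AND ITS ROUNDING

### A. Mean-field equations

Let $1\le k\le m\le n$ with $k<n$. We write $U(G)=\sum_{i,j}C(i,j)G(i,j)$, and $G^*$ for the optimal $k$-assignment. With $h(y)=1/(1+e^y)$, the mean-field state of Ref. [2] is

$$
\begin{gathered}
X(i,j)=h\big(\beta[C(i,j)+\lambda(i)+\mu(j)+x]\big),\\
n_1(i)=h(-\beta\lambda(i)),\qquad n_2(j)=h(-\beta\mu(j)).
\end{gathered}\tag{1}
$$

The multipliers are chosen so that $X$ has row sums $n_1$, column sums $n_2$, and total sum $k$. Equivalently, the state is the unique minimizer, under these constraints, of $U(X)$ minus $1/\beta$ times the sum of the binary entropies of all variables. If $k=m$, then $n_1\equiv1$. The equation for $n_1$ is then dropped, and only the combinations $u(i)=-\lambda(i)-x$ matter.

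Rounding, written $\lfloor\cdot\rceil$, replaces values above $1/2$ by 1 and all others by 0. The *freezing point* is

$$\beta_f=\sup\{\beta:\lfloor X\rceil\ne G^*\}.$$

### B. Two stopping tests

*Test A.* The matrix $\lfloor X\rceil$ contains exactly $k$ ones. This is the test of Ref. [2].

*Test B.* Each of $\lfloor X\rceil$, $\lfloor n_1\rceil$, and $\lfloor n_2\rceil$ contains exactly $k$ ones.

We write $\beta_A$ and $\beta_B$ for the infima of the values of $\beta$ at which these tests hold.

*Property 1.* For every cost matrix, test B implies that $\lfloor X\rceil$ is an optimal $k$-assignment.

*Proof.* Entries above $1/2$ lie in distinct rows and columns, so $\lfloor X\rceil$ is a $k$-assignment. Its rows and columns have indicators above $1/2$, and by test B no others do. Any $k$-assignment $G$, with indicators $n_1^G,n_2^G$, satisfies

$$U(G)=\sum_{i,j}[C(i,j)+\lambda(i)+\mu(j)+x]G(i,j)-\sum_i\lambda(i)n_1^G(i)-\sum_j\mu(j)n_2^G(j)-kx.$$

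By Eq. (1), $\lfloor X\rceil$ minimizes every term separately. When $k=m$, the second sum is constant. ∎

Test A gives no such guarantee. Consider

$$C=\begin{pmatrix}1&2&2&0\\2&1&2&0\\2&2&1&0\end{pmatrix},\qquad k=3.$$

By symmetry $X(i,4)<1/3$. Writing $X(i,i)=h(y)$, we get $h(y)+2h(y+\beta)>2/3$, which forces $y<0$ once $\beta\ge\ln11$. Test A then accepts the diagonal, of cost 3, although the optimum is 2. At fixed $\beta$ this survives a small perturbation that makes the optimum unique.

Theorem 7 of Ref. [2] therefore needs correction. Its proof uses invariance under row and column shifts of $C$, which fails when rows or columns can remain free.

### C. Random costs

From now on the costs are independent exponential variables of mean 1. Set $d=n-k$ and $N=m+n-k$. We let $n\to\infty$ in one of two regimes.

*Saturated regime:* $k=m$ and $d/n\to\rho\in(0,1)$. Here $N=n$, and we set $\sigma=1$.

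*Partial regime:* $d/N\to\rho$ and $n/N\to\sigma$, with $0<\rho<\sigma<1$.

We write "whp" for "with probability tending to 1."

## III. FREEZING IN THE SATURATED REGIME

### A. Ties among three assignments

The mechanism is the following. An isolated alternating path that changes $\ell$ variables at cost $E>0$ has occupancy $h(\beta E/\ell)<1/2$. Rounding removes it, however small $E$ is.

Now let two paths, of costs $E$ and $E'$, share a trunk and have private branches of $\ell$ and $\ell'$ variables. Their occupancies add on the trunk, which is rounded wrongly when

$$h(\beta E/\ell)+h(\beta E'/\ell')>\tfrac12.\tag{2}$$

About $n^2/\beta$ paths are thermally active, and two of them meet with probability of order $1/n$. We thus expect of order $n^3/\beta^2$ defects.

The curve $h(y)+h(y')=1/2$ is $(e^y-1)(e^{y'}-1)=4$. Hence the region (2) in the positive $(E,E')$ quadrant has area $\omega\ell\ell'/\beta^2$, where

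$$\omega=\int_0^1\ln\frac{1+3t}{1-t}\,\frac{dt}{t}=\frac{\pi^2}{6}-\mathrm{Li}_2(-3)=3.5843\ldots\tag{3}$$

### B. Limit law

Define

$$D(q)=2+\frac1\rho+\ln\frac q\rho,\qquad \phi(q)=qD(q)-1,\qquad\psi(q)=(1-q)D(q),$$

$$\kappa_1=\frac12\int_\rho^1\phi^2,\qquad\kappa_2=\frac12\int_\rho^1\psi^2+\rho(1-\rho)\psi(\rho),\qquad\kappa_3=\frac\rho2\,\psi(\rho)^2.\tag{4}$$

These constants count branchings at a row, at an occupied column, and at a free column, respectively.

*Theorem 1.* In the saturated regime, let $B_1,B_2,B_3$ be independent, with $\mathbb P(B_a\le b)=\exp(-\omega\kappa_a/b^2)$ for $b>0$. Then, in distribution,

$$n^{-3/2}(\beta_A,\beta_f,\beta_B)\longrightarrow\big(B_1,\ \max(B_1,B_2),\ \max(B_1,B_2,B_3)\big).$$

For fixed $b>0$ and $\beta=bn^{3/2}$,

$$\mathbb P(\lfloor X\rceil=G^*)\longrightarrow\exp[-\omega(\kappa_1+\kappa_2)/b^2].$$

By contrast, $n^2\Delta$ converges in distribution to an exponential variable of rate $\rho(1-\rho)$.

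*Proof.* See Appendix D. ∎

Rounding therefore finds the exact optimum at a temperature of order $\sqrt n$ times the gap.

### C. Error probability of the annealing procedure

Test A detects a defect at a row but not a defect at a column. UMatching uses the schedule $\beta=10^{j/2}/C_{\max}$, $j=1,2,\ldots$, where $C_{\max}$ is the largest cost, and stops when test A first holds.

*Theorem 2.* In the saturated regime, with Eq. (1) solved exactly at each step, UMatching returns a suboptimal assignment with probability

$$\Pi\big(\omega\kappa_1n^3\ln^2(mn)\big)+o(1),$$

where $\alpha=\kappa_2/\kappa_1$ and

$$\Pi(t)=\sum_{j\in\mathbb Z}\big(e^{-t10^{-j}}-e^{-t10^{1-j}}\big)\big(1-e^{-\alpha t10^{-j}}\big).\tag{5}$$

*Proof.* See Appendix D. ∎

The function $\Pi$ is continuous and positive, and $\Pi(10t)=\Pi(t)$. It is therefore bounded away from zero. With test B the output is always optimal, and the procedure still stops at $\beta$ of order $n^{3/2}$.

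## IV. FREEZING IN THE PARTIAL REGIME

When rows and columns can both remain free, the cardinality constraint couples all paths that add or remove a pair, even disjoint ones. This changes the exponent. Define

$$R=\ln\frac{\sigma(1-\rho)}{\rho(1-\sigma)}+\frac1\rho+\frac1{1-\sigma},\qquad H(q)=\frac1R\left[\ln\frac{q(1-\rho)}{\rho(1-q)}+\frac1\rho+\frac1{1-q}\right],$$

$$\gamma=\frac3R+2\int_\rho^\sigma(1-q)H(q)[1-H(q)]\,dq.\tag{6}$$

For $b>0$, let $S=\sum_y\operatorname{sgn}(y)\,h(|y|)$, where $y$ runs over a Poisson process of intensity $\gamma/b$ on the real line.

*Theorem 3.* In the partial regime, fix $b>0$ and let $\beta=bN^2$. Let $k+J$ be the number of ones in $\lfloor X\rceil$. Whp, $\lfloor X\rceil$ is the optimal $(k+J)$-assignment, and $J$ converges in distribution to the integer nearest to $S$. In particular,

$$\mathbb P(\lfloor X\rceil=G^*)\longrightarrow\frac2\pi\int_0^\infty\frac{\sin(t/2)}{t}\exp\left[-\frac{2\gamma}{b}\int_0^{1/2}\frac{1-\cos tw}{w(1-w)}\,dw\right]dt.\tag{7}$$

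Moreover, both $\beta_f/N^2$ and $N^2/\beta_f$ are bounded in probability.

*Proof.* See Appendix E. ∎

## V. NUMERICAL VALUES

The values below are evaluations of the limit formulas, not simulations.

For $k=m=2n/3$ we have $(\kappa_1,\kappa_2,\kappa_3)\approx(3.207,\,2.170,\,1.852)$. The median freezing point is asymptotically $5.3\,n^{3/2}$. The error probability $\Pi$ oscillates between about $0.17$ and $0.22$. The scale of $\beta_B$ is only $1.50$ times that of $\beta_A$, less than one step of the schedule.

Reference [2] reports a run with $m=2000$, $n=3000$, and $k=1000$, in which test A held for $\beta>10^7$. These sizes give $\gamma\approx0.458$ and the scale $\gamma N^2\approx7.3\times10^6$.

## VI. CONCLUSION

For exponential costs and proportional sizes, the mean-field solution freezes at $\beta$ of order $n^{3/2}$ when only columns are left free, and of order $n^2$ when rows are left free as well. In the first case the obstruction is a local near tie among three assignments, and some such ties escape test A. In the second it is a fluctuation of the chemical potential. Our proofs rely on the shortness of alternating paths. They do not cover the balanced problem or the crossovers between the regimes.

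## APPENDIX A: LAW OF THE GROUND STATE

Constants may depend on $\rho$ and $\sigma$, and $c$ denotes a positive constant. The notation $O^*$ hides powers of $\ln n$. The variables $\xi$ are independent exponentials of mean 1.

### 1. Prices and pointers

Let $U_k$ be the optimal cost at cardinality $k$. In the partial regime, $\Gamma=U_{k+1}-2U_k+U_{k-1}$ is almost surely positive. Let $\tilde{\mathbb P}$ be the law of $(C,\theta)$ proportional to $\mathbb P(dC)\,d\theta$ on the set

$$U_k-U_{k-1}<\theta<U_{k+1}-U_k.$$

By convexity of $U_k$ in $k$, this is the set on which $G^*$ uniquely minimizes $U(G)-\theta|G|$ over assignments of all sizes. In the saturated regime, set $\theta=\infty$ and $\tilde{\mathbb P}=\mathbb P$.

A free column has *price* $p_j=0$. For an occupied column, $p_j>0$ is the least cost of vacating it. Its row moves to another column, whose row moves in turn, until a free column is filled or a row is dropped at a charge $\theta$. If row $i$ occupies column $j$, the shortest-path equation is

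$$v_j:=C(i,j)+p_j=\min\Big\{\theta,\ \min_{l\ne j}[C(i,l)+p_l]\Big\}.\tag{A1}$$

The minimizing option, a column or "drop," is the *pointer* of $j$ and of its row. Almost surely the pointers are unique and form no cycle. Optimality also gives $C(i,l)+p_l\ge\theta$ for every free row $i$.

Conversely, suppose that a $k$-assignment has positive prices satisfying these conditions, with acyclic pointers. Then it is optimal by linear programming duality, and the prices are the shortest-path costs.

We number the columns so that $0=p_1=\dots=p_d<p_{d+1}<\dots<p_n<p_{n+1}:=\theta$. Define a reference law $\mathbb P_0$ as follows.

* The spacings $p_{j+1}-p_j$, for $d\le j\le n$, are independent exponentials of rates $j(N-j)$. Rate zero means $\theta=\infty$.
* For $j>d$ and $1\le l\le n$, let $V_{jl}=\max(p_j,p_l)+\xi_{jl}$ and $v_j=\min(\theta,\min_lV_{jl})$. The pointer of $j$ is the minimizing option, possibly $j$ itself. The row $i$ occupying $j$ has $C(i,j)=v_j-p_j$ and $C(i,l)=V_{jl}-p_l$ for $l\ne j$.
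* A free row has costs $\theta-p_l+\xi$.

*Lemma 1.* Up to labeling, $\tilde{\mathbb P}$ is $\mathbb P_0$ conditioned on the event $\mathcal A$ that the pointers form no cycle or loop.

*Proof.* Fix the assignment, the pointers, and the order of the prices. Replace the $k$ used costs by the $k$ positive prices, keeping the other variables. By Eq. (A1) and acyclicity, this change is triangular with Jacobian of absolute value 1. Put $\Lambda(v)=\exp[-\sum_{l\le n}(v-p_l)_+]$.

For the row occupying $j$, nonnegativity of its costs amounts to $p_j\le\theta$ and $C(i,l)\ge(p_j-p_l)_+$ for all $l\ne j$. Its density is thus $\Lambda(p_j)e^{-(v_j-p_j)}$ times the density of the $\xi_{jl}$, $l\ne j$. The factor $e^{-(v_j-p_j)}$ is the probability that the auxiliary variable $V_{jj}$ creates no loop. A free row similarly contributes $\Lambda(\theta)$. Finally,

$$\Lambda(\theta)^{m-k}\prod_{j=d+1}^n\Lambda(p_j)=\exp\Big[-\sum_{j=d}^nj(N-j)(p_{j+1}-p_j)\Big],$$

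with the first factor and the last term omitted when $k=m$. Summing over acyclic pointers proves the lemma. ∎

### 2. The pointer chain

Under $\mathbb P_0$, the rows are independent given the prices. Given $v_j<\theta$, the pointer of $j$ is uniform on the columns of price at most $v_j$. Given $v_j$ and the pointer, the other differences $V_{jl}-v_j$ are independent and distributed as $(p_l-v_j)_++\xi$. In particular, the conditional probability $M_{jl}$ that $j$ points to $l$ satisfies

$$M_{jl}\le1/d,\qquad\sum_{l>d}M_{jl}\le1-d/n.\tag{A2}$$

For $l\ge j$, the conditional probability of $v_j\ge p_l$ is $\Lambda(p_l)/\Lambda(p_j)$. The increments of $-\ln\Lambda(p_j)$ are independent exponentials of rates $N-j$. Hence the $\Lambda(p_j)$, $j>d$, are decreasing order statistics of $N-d$ uniform variables. By the Glivenko–Cantelli theorem,

$$\max_{j\ge d}\Big|\Lambda(p_j)-\frac{N-j}{N-d}\Big|\to0\quad\text{in probability}.\tag{A3}$$

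Give column $j$ the position $j/N$, and its row the position $\#\{l:p_l\le v_j\}/N$. By Eq. (A3), any fixed number of pointer steps converges to the following chain:

* From a column at $q$, go to a row at $Q$ uniform on $(q,1)$. If $Q>\sigma$, the row is dropped.
* Otherwise go to a column at $q'$ uniform on $(0,Q)$. If $q'<\rho$, the column is free and the chain stops.

The pointer is exactly uniform given $v_j$, so the convergence is also local. That is, $N$ times the probability of reaching a specified column in a fixed positive number of steps converges boundedly to the corresponding density of the chain.

Restrict $M$ to occupied columns. The matrix-tree theorem gives

$$\mathbb P_0(\mathcal A\mid p)=\det(\mathrm{Id}-M)=\exp\Big(-\sum_{L\ge1}\frac{\operatorname{tr}M^L}{L}\Big).$$

By Eq. (A2), $\operatorname{tr}M^L\le(n/d)(1-d/n)^{L-1}$. By local convergence, each trace tends in probability to a constant. Therefore

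$$\mathbb P_0(\mathcal A\mid p)\to a_0>0\quad\text{in probability},\tag{A4}$$

for a constant $a_0$. Events that hold whp under $\mathbb P_0$ thus hold whp under $\tilde{\mathbb P}$.

## APPENDIX B: REDUCTION TO LOW-ENERGY PATHS

### 1. The residual network

The nodes are the rows, the columns, a hub $\mathsf t$, and, in the partial regime, a second hub $\mathsf s$. Each variable of Eq. (1) gives one arc, with a reduced cost $r\ge0$. In the table, $v$ is $v_j$ for the row occupying $j$, and $\theta$ for a free row.

| Variable | Arc | Reduced cost |
|---|---|---|
| unused entry $(i,l)$ | $i\to l$ | $C(i,l)+p_l-v$ |
| used entry $(i,j)$ | $j\to i$ | $0$ |
| occupied column $j$ | $\mathsf t\to j$ | $p_j$ |
| free column $j$ | $j\to\mathsf t$ | $0$ |
| occupied row $i$ (partial regime) | $i\to\mathsf s$ | $\theta-v$ |
| free row $i$ | $\mathsf s\to i$ | $0$ |

The *flow* $w_e$ on an arc is the absolute difference between its variable at $\beta$ and its value in $G^*$. The constraints say that $w$ is a circulation. Equation (1) says that

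$$w_e=h(y_e),\qquad y_e=\beta r_e+\Phi(\text{head of }e)-\Phi(\text{tail of }e).\tag{B1}$$

Here $\Phi(\mathsf t)=0$, $\Phi(j)=\beta[\mu(j)-p_j]$, $\Phi(i)=\beta[u(i)-v]$, and $\Phi(\mathsf s)=-\beta(x+\theta)$. A variable is rounded correctly if $w_e<1/2$. It is rounded wrongly, or *flipped*, if $w_e>1/2$.

### 2. Structure of the low arcs

Set $\beta_-=n^{3/2}/\ln n$ in the saturated regime and $\beta_-=n^2/\ln n$ in the partial regime. Let $\delta=\ln^3n/\beta_-$ and $\varepsilon=n\delta$.

An arc is *low* if $r\le\delta$. A *source* is a low arc out of $\mathsf t$, or a low arc out of a free row $i$ together with $\mathsf s\to i$. An *extra arc* is a low arc out of an occupied row, other than its pointer. From each source, explore all low arcs until a hub is reached. Let $W$ be the union of these explorations.

In the saturated regime, two shapes will matter.

* A *fork* has one source and one extra arc. A trunk runs from $\mathsf t$ to a row, and two disjoint branches return to $\mathsf t$.
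* A *merge* has two sources and no extra arc. Two disjoint branches run from $\mathsf t$ to a column, and a trunk returns to $\mathsf t$. A branch may consist of its source alone.

*Lemma 2.* The following hold whp under $\tilde{\mathbb P}$.

(a) The low arcs contain no hub-free directed cycle, and their hub-free directed paths have length $O(\ln n)$.

(b) There are $O^*(n\varepsilon)$ sources, each of cost at least $n^{-2}/\ln n$.

(c) $W$ consists of pieces that meet only at hubs. In the partial regime, each piece is a pointer path from a source to a hub. In the saturated regime, each piece is such a path, a fork, or a merge.

Moreover, the joint laws of the prices and of $W$, with its costs, under $\tilde{\mathbb P}$ and $\mathbb P_0$ differ by $o(1)$ in total variation.

*Proof.* We estimate under $\mathbb P_0$.

(a) Given the prices, a row has on average at most $1-d/n+\varepsilon\le1-c$ low arcs to occupied columns. The expected number of simple low paths through $L+1$ occupied columns is thus at most $n(1-c)^L$. Closing a path by an extra arc costs a factor $\delta$, so the expected number of hub-free cycles with an extra arc is $O(\varepsilon)$. Cycles of pointers are excluded by $\mathcal A$.

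(b) The source costs have intensity $O(n^2)$. Apply Markov's inequality.

(c) Reveal rows as the explorations reach them. A new row has an extra arc with probability $O(\varepsilon)$, and a low arc to a specified column with probability $O(1/n)$. In the saturated regime these bounds multiply for joint events, by Appendix A 2. By the length bound in (a), the positions of such events contribute only logarithmic factors. The expected counts in that regime are:

| Configuration | Expected number |
|---|---|
| one exploration has two extra arcs | $O^*(n\varepsilon\cdot\varepsilon^2)$ |
| one exploration reaches a column twice | $O^*(n\varepsilon/n)$ |
| two explorations meet, and one has an extra arc | $O^*((n\varepsilon)^2\varepsilon/n)$ |
| one exploration meets two others | $O^*((n\varepsilon)^3/n^2)$ |

All tend to zero because $\varepsilon=O^*(n^{-1/2})$. In their absence, only the stated pieces remain. In the partial regime there are $O^*(1)$ sources, and the probability of any extra arc or any meeting in $W$ is $O^*(1/n)$.

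For the last claim, let $\mathcal F$ record the prices, the free rows, and the explored rows. Whp the explored pointers contain no cycle. On that event, $\mathcal A$ requires only that the unexplored pointers form no cycle among themselves, so $\mathbb P_0(\mathcal A\mid\mathcal F)\ge\mathbb P_0(\mathcal A\mid p)$. The two sides have equal means. By Eq. (A4), $\mathbb P_0(\mathcal A\mid\mathcal F)\to a_0$ in $L^1$, which proves the claim. ∎

### 3. Localization of the mean-field state

A *leg* is a trunk, a branch, or a piece that is a single path.

*Lemma 3.* On the event of Lemma 2, for large $n$ and simultaneously for all $\beta\ge\beta_-$, the total flow outside $W$ is $O(n^{-7})$. Every arc of a leg has flow $h(\bar y)+O(n^{-7})$, where $\bar y$ is the mean of $y_e$ over that leg.

*Proof.* Decompose $w$ into $O(n^2)$ weighted simple directed cycles. Those of weight below $n^{-10}$ contribute $O(n^{-7})$ in total.

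On any other cycle, $y_e\le10\ln n$ for every arc. Suppose that $j\ge1$ of its arcs are not low. By Lemma 2(a), its length is $O(j\ln n)$. Summing Eq. (B1) around it gives

$$j\ln^3n\le\beta\sum r_e=\sum y_e=O(j\ln^2n),$$

a contradiction. The cycle is therefore low, contains a hub, and lies in $W$.

Conservation now makes the flow constant along each leg, up to $O(n^{-7})$. The value $h(\bar y)$ lies between the least and greatest flows on the leg. ∎

In particular, a piece that is a single cycle, of cost $E$ and length $\ell$, has flow $h(\beta E/\ell)+O(n^{-7})$. By Lemma 2(a,b), it is rounded correctly for every $\beta\ge\beta_-$.

## APPENDIX C: TEST A FAILS AT HIGH TEMPERATURE

*Lemma 4.* In the saturated regime, whp test A fails for every $\beta\le\beta_-$.

*Proof.* If $X(i,j)>1/2$, then $n_2(j)>1/2$, so $\mu(j)>0$ and $u(i)>C(i,j)$. Test A therefore requires

$$u(i)>\min_jC(i,j)\quad\text{for every row }i.\tag{C1}$$

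*Step 1: very high temperature.* Let $\beta\le n/K$ and assume Eq. (C1). If column $j$ has $L$ costs below $K/n$, then $L\,h(1+\beta\mu(j))<1$, whence $n_2(j)\ge1-e/(L-1)$. Choose $L$ so that this is at least $1-\rho/3$. Then choose the constant $K$ so that whp at least $(1-\rho/3)n$ columns have $L$ such costs. This gives $\sum_jn_2(j)>m$, a contradiction. It remains to treat $n/K\le\beta\le\beta_-$.

*Step 2: comparison.* Call $(\bar u,\bar\mu)$ a *supersolution* if $\bar X(i,j)=h(\beta[C(i,j)-\bar u(i)+\bar\mu(j)])$ has row sums at least 1 and column sums at most $h(-\beta\bar\mu(j))$. We allow $\bar\mu(j)=\infty$. The usual maximum principle gives $u\le\bar u$.

Indeed, let $\mathcal R=\{i:u(i)>\bar u(i)\}$ and $\mathcal C=\{j:\mu(j)>\bar\mu(j)\}$. The sum of $X-\bar X$ over the rows in $\mathcal R$, minus its sum over the columns in $\mathcal C$, is nonpositive, and is negative if $\mathcal C\ne\emptyset$. It also equals

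$$\sum_{\mathcal R\times\mathcal C^c}(X-\bar X)+\sum_{\mathcal R^c\times\mathcal C}(\bar X-X),$$

in which every term is positive. Hence $\mathcal C$ is empty, and then so is $\mathcal R$.

*Step 3: a supersolution that ignores some columns.* Reserve $\lfloor d/2\rfloor$ columns, chosen before seeing the costs. In this step, sums run over the $n'$ other columns. Fix $\eta>0$ with $(1+2\eta)m/n'\le1-\eta$ for large $n$. Let $(\bar u,\bar\mu)$ maximize

$$\mathcal D=(1+\eta)\sum_i\bar u(i)+\eta\sum_j\bar\mu(j)-\frac1\beta\sum_j\ln\big(1+e^{\beta\bar\mu(j)}\big)-\frac1\beta\sum_{i,j}\ln\big(1+e^{-\beta[C(i,j)-\bar u(i)+\bar\mu(j)]}\big).$$

At the maximum, $\bar X$ has row sums $1+\eta$ and column sums $h(-\beta\bar\mu(j))-\eta$. The maximum exists because a constant matrix is strictly feasible for the corresponding primal problem. Setting $\bar\mu=\infty$ on the reserved columns gives a supersolution with margin $\eta$.

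We claim that $\sum_i\bar u(i)_+\le\mathcal M$ for all $\beta\ge n/K$, where $\mathcal M$ has bounded mean and depends only on the unreserved columns.

Let $Y$ be the average of the optimal $m\times m$ assignments in the $n'$ cyclic windows of $m$ consecutive columns. Its row sums are 1, its column sums are $m/n'$, and $\mathbb E\,U(Y)=\sum_{j\le m}j^{-2}$ by Parisi's formula [10,13]. Form $Y'$ by multiplying row $i$ by $1+2\eta$ if $\bar u(i)>0$, and by $1+\eta$ otherwise.

Apply the inequality $-\ln(1+e^{-z})\le yz$, valid for $0\le y\le1$, to each logarithm in $\mathcal D$. Use $y=\eta+\sum_iY'(i,j)$ in the first sum of logarithms and $y=Y'(i,j)$ in the second. This gives

$$\mathcal D(0,0)\le\mathcal D(\bar u,\bar\mu)\le(1+2\eta)U(Y)-\eta\sum_i\bar u(i)_+.$$

The quantity $-\mathcal D(0,0)$ decreases with $\beta$, and its mean at $\beta=n/K$ is at most $K+K^2$. The claim follows.

*Step 4: a row violating Eq. (C1).* Call a row *good* if:

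* it has exactly three costs below $1/n$;
* these lie in reserved columns, within $1/(10\beta_-)$ of one another;
* these three columns contain no other cost below $1/n$.

A given row is good with probability of order $\ln^2n/n$. For two given rows, the probability is $1+o(1)$ times the square of this. By Chebyshev's inequality, whp there are at least $c\ln^2n$ good rows.

Condition on the unreserved columns and on the positions and values of all costs below $1/n$. The other costs are independent copies of $1/n+\xi$. Fix $\beta\in[n/K,\beta_-]$. Call one of the three columns $l$ of a good row $i$ *quiet* if

$$\sum_{i'\ne i}h\big(\beta[C(i',l)-\bar u(i')]\big)\le\tfrac1{10}.$$

With probability at least $e^{-\mathcal M-K\ln(20K)}$, each of these costs exceeds $\bar u(i')_++\ln(20K)/\beta$. Given that event, the sum has mean at most $m/(20K\beta)\le1/20$. On $\{\mathcal M\le K'\}$, for any fixed $K'$, the columns are thus quiet independently, each with probability bounded below. Except with probability $e^{-c\ln^2n}$, some good row $i$ has three quiet columns.

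For this row, replace $\bar u(i)$ by $\min\{\bar u(i),\min_jC(i,j)\}$. Set $\bar\mu=1/(2\beta)$ on its three columns. Since $3h(0.6)>1.06$ and $h(0.5)+0.1<h(-0.5)-0.1$, this is a supersolution with a constant margin.

Because $|yh'(y)|\le1$, it remains a supersolution on $[\beta,(1+n^{-2})\beta]$. By Step 2, Eq. (C1) fails throughout this interval. A union bound over $O(n^2\ln n)$ such intervals, followed by $K'\to\infty$, completes the proof. ∎

## APPENDIX D: PROOF OF THEOREMS 1 AND 2

### 1. Threshold of a fork or merge

Consider a fork or merge $\tau$, with trunk length $\ell_0$, branch lengths $\ell,\ell'$, and corresponding cycle costs $E,E'$. Its *threshold* $\beta_\tau$ is the value of $\beta$ giving equality in Eq. (2).

*Lemma 5.* On the event of Lemma 2, for large $n$ and all $\beta\ge\beta_-$, the branches are rounded correctly. The whole trunk is flipped if $\beta\le(1-1/n)\beta_\tau$. It is rounded correctly if $\beta\ge(1+1/n)\beta_\tau$.

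*Proof.* Up to $O(n^{-7})$, a branch carries the least flow on its cycle. That flow is at most $h(\beta E/(\ell_0+\ell))\le1/2-1/n$, which proves the first claim.

Let $z$ be the mean of $y_e$ on the trunk. Equation (B1), Lemma 3, and conservation at the branching node give

$$\chi(z):=h(z)-h\Big(\frac{\beta E-\ell_0z}{\ell}\Big)-h\Big(\frac{\beta E'-\ell_0z}{\ell'}\Big)=O(n^{-7}).$$

The function $\chi$ is decreasing, with Lipschitz constant $O(\ln n)$. The sign of $\chi(0)$ is that of $\beta-\beta_\tau$.

At $\beta_\tau$, the two arguments in Eq. (2) lie on either side of $\ln3$, and their ratio is $O^*(\sqrt n)$ by Lemma 2. The smaller one thus lies in $[1/n,\ln3]$. Hence $|\beta/\beta_\tau-1|\ge1/n$ implies $|\chi(0)|\ge cn^{-2}$. It follows that $|z|\ge n^{-3}$, with the sign of $\beta-\beta_\tau$. Lemma 3 gives the result. ∎

We distinguish three types of piece by the effect of a flipped trunk.

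1. *Fork.* The branching row has no entry above $1/2$, so test A fails.
2. *Merge at an occupied column.* The rows on the trunk each move to another column. Their number of ones is unchanged, but $\lfloor X\rceil\ne G^*$.
3. *Merge at a free column.* Only the indicator of that column is flipped.

### 2. Mean number of large thresholds

By Lemma 2 we may work under $\mathbb P_0$. We count forks and merges, as subgraphs, with $\beta_\tau>bn^{3/2}$.

The positive prices have one- and two-point intensities at most $n^2$ and $n^4$, and the cost of an extra arc has density at most 1. By Eq. (A2), the expected number of these subgraphs with prescribed leg lengths, total length $L$, and $(E,E')$ in a region $\Omega$ is $O(n^3(1-c)^L|\Omega|)$.

The region (2) has area $\omega\ell\ell'/(b^2n^3)$. We may therefore restrict to $L\le L_0$ and $E,E'\le L_0n^{-3/2}$, losing an expected count that vanishes as $L_0\to\infty$, uniformly in $n$.

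With this restriction, condition on the prices. The number of sources of cost below $tn^{-3/2}$ is $(1+o(1))\rho(1-\rho)t\sqrt n$ in probability. Their paths converge to the chain of Appendix A started at $q=\rho$, and accidental intersections are negligible. We compute the resulting limits, with the restriction then removed.

Let $g_a$ and $f_a$, for $a\ge1$, be the densities of the $a$th row and of the column reached from it. These nodes lie $2a$ and $2a+1$ arcs from $\mathsf t$. In either regime,

$$g_1=\frac1{1-\rho},\qquad f_a(q)=\int_{\max(q,\rho)}^\sigma\frac{g_a(Q)}{Q}\,dQ,\qquad g_{a+1}(Q)=\int_\rho^Q\frac{f_a(q)}{1-q}\,dq,\tag{D1}$$

for $\rho<Q<\sigma$. Here $\sigma=1$. Differentiation, with $\phi(\rho)=2\rho$ and $\psi(1)=0$, verifies that

$$\phi(Q)=2\rho+\int_\rho^Q\Big[1+\frac{\psi(q)}{1-q}\Big]dq,\qquad\psi(q)=\int_q^1\Big[1+\frac{\phi(Q)}{Q}\Big]dQ.\tag{D2}$$

The chain stops with probability at least $\rho$ at each step, so its renewal equations have unique solutions. Summing Eq. (D1), first without and then with length weights, gives on $(\rho,1)$

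$$\rho(1-\rho)\sum_a\big(g_a,\ f_a,\ 2a\,g_a,\ (2a+1)f_a\big)(q)=\big(q,\ 1-q,\ \phi(q),\ \psi(q)\big).\tag{D3}$$

Equation (D2) is also the first-step equation for the remaining length. Thus the mean number of arcs from a row at $Q$ back to $\mathsf t$ is $\phi(Q)/Q$.

*Forks.* A row at $Q$ has $nQ+o(n)$ targets for an extra arc, each with cost density $1+o(1)$ near zero. Columns with prices in $(v,v+\delta]$ number only $o(n)$, by Eq. (A3). Given $Q$, the two branch lengths are asymptotically independent and identically distributed.

The pointer branch is the cheaper one, so only $E<E'$ is counted. By exchangeability of the lengths, this halves the mean area. The limiting mean is

$$\rho(1-\rho)\sum_a\int_\rho^1g_a(Q)\,Q\,\frac{\omega}{2b^2}\Big(\frac{\phi(Q)}Q\Big)^2dQ=\frac{\omega\kappa_1}{b^2}.$$

*Merges.* Two paths first meet after $a,a'\ge1$ steps, at a column in $dq$, with probability $n^{-1}[f_a(q)f_{a'}(q)+o(1)]\,dq$. One path hits the starting column of the other after $a$ steps with probability $n^{-1}[f_a(\rho)+o(1)]$, and the other branch then has length 1. The limiting mean is

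$$\frac{\omega\rho^2(1-\rho)^2}{b^2}\left[\frac12\int_0^1\Big(\sum_a(2a+1)f_a(q)\Big)^2dq+\sum_a(2a+1)f_a(\rho)\right].$$

Each $f_a$ is constant on $(0,\rho]$. By Eq. (D3), the part $q<\rho$ of the integral gives $\omega\kappa_3/b^2$, and the rest gives $\omega\kappa_2/b^2$.

### 3. Poisson limit

We use Theorem 2 of Ref. [14]. Suppose that each indicator in a finite family is independent of all those outside its neighborhood. Then the family is within total variation distance $O(\Sigma_1+\Sigma_2)$ of independent Poisson variables with the same means. Here $\Sigma_1$ sums the products of means over neighboring pairs, equal pairs included, and $\Sigma_2$ sums the joint probabilities over distinct neighbors.

Given the prices, take one indicator for each restricted labeled fork or merge. Call two of them neighbors if they share a column. Independence of the rows gives the required independence.

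The expected number through a specified column is $O^*(\varepsilon)$, so $\Sigma_1=O^*(\varepsilon)$. If two distinct neighbors both occur, their union has $a$ sources and $a'$ extra arcs with $a+a'\ge3$, and it involves at least $a-1$ meetings. The counting of Lemma 2 gives $O^*((n\varepsilon)^a\varepsilon^{a'}n^{1-a})$ such unions in expectation. Hence $\Sigma_2=O^*(n\varepsilon^3)$. Both sums tend to zero.

Thus the thresholds of the three types, divided by $n^{3/2}$, converge to independent Poisson processes. The mean number of points of type $a$ above $b$ is $\omega\kappa_a/b^2$. The largest points have the laws of $B_1,B_2,B_3$.

### 4. Conclusion of the proofs

By Lemma 4, whp neither test holds and the rounding is wrong for all $\beta\le\beta_-$. Above $\beta_-$ we apply Lemmas 3 and 5. A single flipped trunk of type 1 defeats test A. One of type 1 or 2 makes $\lfloor X\rceil\ne G^*$. One of any type defeats test B, by Property 1.

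Conversely, suppose that $\beta$ lies outside the windows $(1\pm1/n)\beta_\tau$. Then each of these three properties holds if no trunk of the corresponding types is flipped. The limit processes are simple, have no fixed atoms, and have finitely many points above any $b>0$. The windows are therefore negligible, and the statements of Theorem 1 about rounding follow.

The gap $\Delta$ is the least cost of a directed cycle. The cheapest source gives a cycle of cost $p_{d+1}$, which is below $\delta$ whp. By Lemma 2(a), any cheaper cycle would pass through $\mathsf t$, which is impossible. So whp $\Delta=p_{d+1}$, whose rate under $\mathbb P_0$ is $d(n-d)$. This proves Theorem 1.

For Theorem 2, note that $C_{\max}/\ln(mn)\to1$ in probability. Put $t=\omega\kappa_1n^3\ln^2(mn)$, and pass to any subsequence along which $\log_{10}t$ converges modulo 1. The rescaled schedule then has a deterministic limit.

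The procedure stops at the first value above the largest threshold of type 1. This is step $j$ with probability $e^{-t10^{-j}}-e^{-t10^{1-j}}+o(1)$. The output is suboptimal exactly when a threshold of type 2 lies above that value. This event is asymptotically independent of the first and has probability $1-e^{-\alpha t10^{-j}}+o(1)$. The stopping index, centered at $\log_{10}t$, is tight, so summation gives Eq. (5). ∎

## APPENDIX E: PROOF OF THEOREM 3

### 1. Poisson levels

By Lemma 3, only the paths of $W$ joining different hubs can be flipped. A path from $\mathsf s$ to $\mathsf t$ adds a pair to the assignment, and a path from $\mathsf t$ to $\mathsf s$ removes one. If its cost is $E$, give it the *level* $N^2E$ or $-N^2E$, respectively. Order the levels as $\dots<e_0<0<e_1<\dots$, and let $\ell_i$ be the path lengths. A path with $L$ columns has length $2L+1$.

Under $\mathbb P_0$, the rescaled source costs converge to two independent Poisson processes. Sources at $\mathsf t$ have rate $\rho(1-\rho)$ and start at position $\rho$. Sources at $\mathsf s$ have rate $\sigma(1-\sigma)$ and start uniformly on $(0,\sigma)$. Their paths converge to independent copies of the chain.

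Removal paths with $L$ columns therefore have intensity

$$\nu_L=\rho(1-\sigma)\int\prod_{a=1}^{L-1}\frac{dQ_a\,dq_a}{Q_a(1-q_a)},$$

where the variables lie in $(\rho,\sigma)$ and $Q_1>q_1<Q_2>q_2<\dots>q_{L-1}$. Addition paths give the same integral with the variables in reverse order. The levels thus converge to a homogeneous Poisson process on the whole line, with independent lengths as marks. By Lemma 2, this also holds under $\tilde{\mathbb P}$.

To evaluate the intensities, set $\hat H(Q)=H(Q)-1/[RQ(1-Q)]$. Differentiation verifies

$$(1-q)H(q)=1-\sigma+\int_q^\sigma\hat H,\qquad Q\hat H(Q)=\int_\rho^QH.$$

These first-step equations identify $H(q)$ as the probability that the chain from $q$ ends in a drop. They also show that $Q(1-\hat H)$ and $(1-q)(1-H)$ solve the summed form of Eq. (D1). Hence $\rho(1-\rho)\sum_af_a=(1-q)(1-H)$ on $(\rho,\sigma)$, and

$$\sum_L\nu_L=\rho(1-\rho)H(\rho)=\frac1R,\qquad\sum_L(L-1)\nu_L=\int_\rho^\sigma(1-q)(1-H)H\,dq.$$

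Consequently $\sum_L(2L+1)\nu_L=\gamma$.

### 2. The cardinality constraint

Let $bz=\Phi(\mathsf s)$. By Eq. (B1) and Lemma 3, conservation at $\mathsf s$ reads

$$Z(z):=\sum_{i\ge1}h\Big(\frac{b(e_i-z)}{\ell_i}\Big)-\sum_{i\le0}h\Big(\frac{b(z-e_i)}{\ell_i}\Big)=O(n^{-6}).\tag{E1}$$

The function $Z$ is increasing, and is $O^*(1)$-Lipschitz in the variable $bz$. Since $h(-y)=1-h(y)$,

$$Z(e_j)=j-\tfrac12+S_j,\qquad S_j=\sum_{i\ne j}\operatorname{sgn}(i-j)\,h\Big(\frac{b|e_i-e_j|}{\ell_i}\Big).\tag{E2}$$

By Eq. (A2), levels of length $\ell$ have intensity $O((1-c)^\ell)$, uniformly in $n$. Long paths and distant levels thus contribute uniformly little, and the $S_j$ converge jointly with the levels.

Suppose that $Z(e_j)<0<Z(e_{j+1})$, with both values bounded away from zero. Then $e_j<z<e_{j+1}$, and the margins in $bz$ are at least an inverse power of $\ln n$. The flipped paths are exactly those with levels between $0$ and $z$, and each is flipped entirely. Hence $J=j$.

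The rounded indicators are then those of $\lfloor X\rceil$. The proof of Property 1, with $k+j$ in place of $k$, shows that $\lfloor X\rceil$ is the optimal $(k+j)$-assignment.

### 3. Return to the original law

For any event $\mathcal E$ depending on $C$,

$$\mathbb P(\mathcal E)=\tilde{\mathbb E}[\mathbf 1_{\mathcal E}/\Gamma]\,\big/\,\tilde{\mathbb E}[1/\Gamma].$$

The quantity $\Gamma$ is the sum of the shortest distances from $\mathsf s$ to $\mathsf t$ and from $\mathsf t$ to $\mathsf s$. So $N^2\Gamma=e_1-e_0$ whp.

Also, $\Gamma$ is always at least $p_{d+1}$ plus the least reduced cost in a free row. Under $\mathbb P_0$ these are independent exponentials of rates $O(N^2)$. By Eq. (A4), $\tilde{\mathbb P}(N^2\Gamma\le t)=O(t^2)$, so $1/(N^2\Gamma)$ is uniformly integrable.

We may therefore pass to the limit with the weight $1/(e_1-e_0)$. This weight turns the spacing around the origin, a sum of two exponentials, into a single exponential. All spacings become independent and identically distributed.

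Seen from any $e_j$, the other levels then form a Poisson process. The points $b(e_i-e_j)/\ell_i$ have intensity $\sum_L(2L+1)\nu_L/b=\gamma/b$. Each $S_j$ thus converges under $\mathbb P$ to the law of $S$.

This law is symmetric, and it has no atoms because its Lévy measure is infinite. Equations (E1) and (E2) now give

$$\mathbb P(J\ge j)\longrightarrow\mathbb P\big(j-\tfrac12+S<0\big)=\mathbb P\big(S>j-\tfrac12\big).$$

This proves the limit law of $J$. With the substitution $w=h(|y|)$, the characteristic function of $S$ is the exponential factor in Eq. (7). Fourier inversion gives that equation.

### 4. Order of the freezing point

If $\beta_f<bN^2$, the rounding is correct at $bN^2$. The limit (7) tends to zero as $b\to0$, by dominated convergence. Hence $N^2/\beta_f$ is bounded in probability.

For all $b\ge b_0$ simultaneously, $|S_0|$ and $|S_1|$ are bounded by the corresponding unsigned sums at $b_0$. The limiting probability that both sums are below $1/4$ tends to 1 as $b_0\to\infty$. On that event, $Z(e_0)<-1/4$ and $Z(e_1)>1/4$ for every $b\ge b_0$, so no variable is flipped. Hence $\beta_f/N^2$ is bounded in probability. ∎

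---

[1] M. Dell'Amico and S. Martello, Discrete Appl. Math. **76**, 103 (1997).

[2] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

[3] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

[4] R. Cominetti and J. San Martín, Math. Program. **67**, 169 (1994).

[5] J. Kosowsky and A. Yuille, Neural Netw. **7**, 477 (1994).

[6] J. Weed, arXiv:1806.01879.

[7] T. Brunsch, K. Cornelissen, B. Manthey, and H. Röglin, arXiv:1211.3299.

[8] M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott, arXiv:2510.13083.

[9] M. P. Friedlander, arXiv:2611.01584.

[10] C. Nair, B. Prabhakar, and M. Sharma, Random Struct. Algor. **27**, 413 (2005).

[11] G. Mordant, arXiv:2608.05123.

[12] I. D'Ambrosio, arXiv:2612.33861.

[13] S. Linusson and J. Wästlund, Probab. Theory Relat. Fields **128**, 419 (2004).

[14] R. Arratia, L. Goldstein, and L. Gordon, Ann. Probab. **17**, 9 (1989).
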